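\documentclass[onecolumn,preprint]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{On the Dominance of the Adjoint Sector in invariant One-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The eigenvectors of an invariant one-matrix model are described by infinitely many non-singlet sectors, labelled by representations of the symmetry group. We prove that the adjoint sector, which transforms like the traceless part of the matrix, is the slowest of them. This holds at every $N$, for real, complex and quaternionic self-adjoint matrices. For Dyson's Brownian motion, conditioned on the trajectory of the eigenvalues, the $L^2$ contraction factor of the whole eigenvector flow equals the second singular value of the $N\times N$ matrix of mean squared overlaps. In the quantum mechanics of one matrix, with any continuous invariant potential bounded below, no non-singlet level lies below the bottom of the adjoint sector. The same inequality determines the strongest response to an Itzykson--Zuber source, and the first Laplace eigenvalue of the manifold of matrices with any given simple spectrum. For Hermitian models in equilibrium, with a polynomial potential and a regular density on any number of cuts, the contraction factor at a fixed time $t$ converges as $N\to\infty$ to $\eu^{-\gamma t}$, where $\gamma>0$ solves a variational problem of Marchesini--Onofri type.
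\end{abstract}

\maketitle

A finite system does not break a continuous symmetry, but its spectrum shows whether it is about to. When the symmetry breaks in the thermodynamic limit, states in non-trivial representations collapse onto the ground state \cite{anderson}, and the time needed to forget an orientation diverges. The first thing to know is therefore which representation lies lowest. For spin systems the answer is given by the Lieb--Mattis theorem \cite{liebmattis} and, in the ferromagnetic case, by the proof of Aldous' conjecture by Caputo, Liggett and Richthammer \cite{clr}: the gap is always that of a single magnon.

In an invariant matrix model the orientation is the basis of eigenvectors. The possibility that $U(N)$ breaks spontaneously was raised in \cite{canali}. Franchini \cite{franchini} proposed that it does so when the eigenvalue density splits into several cuts. His arguments were the geometry of the matrices with a given spectrum, Dyson's Brownian motion \cite{dyson}, in which distant eigenvalues exchange their eigenvectors slowly, and the response to a source. He also asked for a general way to handle eigenvector observables. The difficulty is that these fill infinitely many representations, and a statement about ergodicity has to control all of them.

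The same difficulty is old in matrix quantum mechanics. For Hermitian matrices and single-trace potentials, the singlet sector consists of free fermions \cite{bipz}, and Marchesini and Onofri reduced the planar adjoint sector to an integral equation \cite{mo}. That the adjoint is the lightest non-singlet sector underlies the theory of vortices and long strings in the $c=1$ model \cite{gk,bk,maldacena}. This ordering is explicit for the harmonic potential and is supported by large $N$ arguments. We are not aware of a proof for general potentials.

Here we prove it for every $N$, in the three classical symmetry classes, and for all continuous invariant potentials bounded below. It follows from a stronger statement about Dyson's Brownian motion: along each trajectory of the eigenvalues, no function of the eigenvectors is remembered better than a suitable quadratic one. The problem of eigenvector ergodicity is thereby reduced, exactly, to one random walk on $N$ sites.

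The closest earlier results concern rates that are constant in time. In the finitely many sectors of $U(N)$ given by Young diagrams with $N$ boxes, the eigenvector flow is the interchange process, which is covered by \cite{clr}. The sectors that describe a single row of the eigenvector matrix form the eigenvector moment flow of Bourgade and Yau \cite{by}. This is an inclusion process, and its gap in the complex and quaternionic cases follows from the work of Kim and Sau \cite{kimsau}. Both of these results allow arbitrary constant rates. Alon and Puder \cite{alonpuder} conjectured an identity of Aldous type for jump processes on the whole unitary group and proved special cases; see \cite{cqs} for related exchange models. For log-concave weights, a symmetry argument shows that the first eigenfunctions transform like linear functions \cite{barthe}, but a double well is not convex. Our proof covers all representations and moving eigenvalues. It uses only one property of Dyson's rates, namely that they decrease with the distance between eigenvalues on a line.

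\section{General Considerations}

Let $N\ge2$ and let ${\bf M}$ be a self-adjoint $N\times N$ matrix over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, so that $\beta=\dim_{\mathbb R}\mathbb F$ is $1$, $2$ or $4$. We write $\tr$ for the real part of the trace. The symmetry group $G$ is $O(N)$, $U(N)$ or $Sp(N)$, and $T$ is its subgroup of diagonal matrices. Put ${\bf M}={\bf U}{\bf\Lambda}{\bf U}^\dagger$, with eigenvalues $\lambda_1<\dots<\lambda_N$ and eigenvectors $u_1,\dots,u_N$ in the columns of ${\bf U}$. The eigenbasis is a point of $G/T$, and the flat metric reads
\begin{equation}
\tr(\de{\bf M})^2=\sum_j(\de\lambda_j)^2+2\sum_{j<l}(\lambda_j-\lambda_l)^2\,\big|({\bf U}^\dagger\de{\bf U})_{jl}\big|^2 .
\label{metric}
\end{equation}
Let $e_{jl}$ be the matrix units and let $q$ run over the $\beta$ standard units of $\mathbb F$. The generator $X^q_{jl}=q\,e_{jl}-\bar q\,e_{lj}$, acting by ${\bf U}\mapsto{\bf U}\eu^{\theta X}$, rotates $u_j$ and $u_l$ into each other. Given rates $c_{jl}=c_{lj}\ge0$, define
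\begin{equation}
\Delta_{jl}=-\frac1{2\beta}\sum_q\big(X^q_{jl}\big)^2,\qquad
\cL_c=\sum_{j<l}c_{jl}\,\Delta_{jl}.
\label{gen}
\end{equation}
These operators are non-negative. They commute with $T$, and so act on $L^2(G/T)$.

Dyson's Brownian motion for the weight $\eu^{-N\tr V({\bf M})}$ is
\begin{equation}
\de{\bf M}=-\tfrac12V'({\bf M})\,\de t+N^{-1/2}\,\de{\bf B},
\label{dbm}
\end{equation}
where ${\bf B}$ is the standard Brownian motion of the metric (\ref{metric}). We use its well-known skew-product form \cite{dyson,pauwels,by}. Distinct eigenvalues never collide and evolve autonomously. Conditionally on their trajectory, the eigenbasis is the diffusion with generator $-\cL_{c(t)}$, where
\begin{equation}
c_{jl}(t)=\frac{\beta}{2N\,(\lambda_j(t)-\lambda_l(t))^2}.
\label{rates}
\end{equation}
We call non-negative rates {\it monotone} if
\begin{equation}
c_{ik}\le\min(c_{ij},c_{jk})\qquad\text{for all } i<j<k .
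\label{mono}
\end{equation}
The rates (\ref{rates}) are monotone for every spectrum. Among monotone rates the smallest is $c_{1N}$.

By the Peter--Weyl theorem, $L^2(G/T)$ is the orthogonal sum of sectors spanned by the functions $\langle\xi,\pi({\bf U})v\rangle$. Here $\pi$ is an irreducible unitary representation on a space $R$, the vector $\xi\in R$ is arbitrary, and $v$ lies in the subspace $R_0$ fixed by $T$. The operators (\ref{gen}) act on $v$ only. The sum $\sum_{j<l}\Delta_{jl}$ acts on $R_0$ as a scalar $C_R$, the quadratic Casimir.

In all three classes we call {\it adjoint} the representation on traceless self-adjoint matrices, as is customary for $\beta=2$. Its sector is spanned by the quadratic functions
\begin{equation}
\sum_jf_j\,\langle u_j,{\bf S}u_j\rangle,\qquad \sum_jf_j=0,\quad \tr{\bf S}=0 .
\label{quad}
\end{equation}
On the vector $f$, the operator $\cL_c$ is the graph Laplacian $(L_cf)_j=\sum_lc_{jl}(f_j-f_l)$. Hence $C_\ad=N$. Every other non-trivial sector has $C_R>N$, as we recall in the Methods.

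\paragraph*{Eigenvector Flow:} Fix rates $c(s)$ for $0\le s\le t$, and let
\begin{equation}
(K\varphi)({\bf U})=\E\big[\varphi({\bf U}_t)\,\big|\,{\bf U}_0={\bf U}\big],\qquad
P_{jl}=\E\,\big|\langle u_j(0),u_l(t)\rangle\big|^2 .
\end{equation}
We write $K_R$ for the action of $K$ on $R_0$. The matrix $P$ is doubly stochastic. It is the transition matrix of one walker jumping at the rates $c(s)$, and $K_\ad$ is its restriction to vectors of zero sum. The norm of this restriction, denoted by $\sigma(P)$, is the second singular value of $P$.

\begin{theorem}\label{flow}
Let the rates $c(s)$ be piecewise continuous and monotone. In every non-trivial sector,
\begin{equation}
\|K_R\|\le\sigma(P)\,\exp\Big[-(C_R-N)\int_0^tc_{1N}(s)\,\de s\Big].
\label{main}
\end{equation}
In particular, the norm of $K$ on the functions of zero mean in $L^2(G/T)$ equals $\sigma(P)$, and it is attained by a function of the form (\ref{quad}). For constant monotone rates, $\cL_c$ and $L_c$ have the same spectral gap, and if $c_{1N}>0$ only the adjoint sector attains it.
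\end{theorem}

When the initial basis is uniformly distributed, $\sigma(P)$ is therefore the largest possible correlation between a function of the initial eigenvectors and a function of the final ones.

For time-dependent rates, condition (\ref{mono}) cannot be dropped. Take $\beta=2$ and $N=4$. Switch on only the pairs $(12)$ and $(34)$ for a long time, and then only $(13)$ and $(24)$. All entries of $P$ tend to $1/4$, so $\sigma(P)\to0$. The eigenbasis, however, stays in a subset of dimension at most $8$ of the $12$-dimensional space $G/T$. The norm of $K$ on functions of zero mean thus stays away from zero.

Constant rates describe the geometry at fixed eigenvalues. By (\ref{metric}), the positive Laplace--Beltrami operator on the matrices with spectrum $\lambda$ is $\cL_c$ with $c_{jl}=\beta/(\lambda_j-\lambda_l)^2$.

\begin{corollary}\label{orbit}
For any simple spectrum, the first non-zero Laplace eigenvalue of the manifold $\{{\bf U}{\bf\Lambda}{\bf U}^\dagger\}$ is the gap of the graph Laplacian with weights $\beta/(\lambda_j-\lambda_l)^2$. If $\lambda$ is proportional to the zeros of the $N$-th Hermite polynomial and $\sum_j\lambda_j^2=1$, the manifold is minimal in the unit sphere and this eigenvalue equals its dimension $\beta N(N-1)/2$.
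\end{corollary}

For $N=3$ the last manifolds are Cartan's minimal hypersurfaces, and the statement is a known case of Yau's conjecture on the first eigenvalue \cite{mou,tangyan}.

\paragraph*{Matrix Quantum Mechanics:} Consider the Hamiltonian
\begin{equation}
H=-\frac1{2N}\nabla_{\bf M}^2+W({\bf M}),\qquad W({\bf U}{\bf M}{\bf U}^\dagger)=W({\bf M}),
\end{equation}
on all square-integrable functions of ${\bf M}$. Let $E_R$ be the bottom of its spectrum in the sector $R$.

\begin{theorem}\label{qm}
If $W$ is continuous and bounded below, then $E_R\ge E_\ad$ in every non-trivial sector. If moreover $W\to+\infty$ at infinity, then $E_R>E_\ad$ for every non-trivial $R\ne\ad$.
\end{theorem}

The potential need not be convex or a single trace. For a confining polynomial $V$, the generator of (\ref{dbm}) is unitarily equivalent to $-H$ with $W=\frac N8\tr V'({\bf M})^2-\frac14\nabla^2\tr V({\bf M})$. So the spectral gap of the full matrix dynamics is the smaller of the gap of the eigenvalue process and $E_\ad$.

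Both theorems come from one monotone quantity. For a pair $\alpha=(j<l)$ write $f_\alpha=f_l-f_j$. Let $v\in R_0$ evolve with the flow, and let $f$ and $g$ be strictly increasing solutions of the forward and backward heat equations of the single walker. We show that
\begin{equation}
\Psi=\sum_\alpha\frac{g_\alpha}{f_\alpha}\,\langle v,\Delta_\alpha v\rangle
\label{psi}
\end{equation}
never increases. Its derivative splits into terms involving at most three eigenvectors, apart from terms with an evident sign, and (\ref{mono}) gives the right sign to the contribution of each triple.

\section{Eigenvector memory in a double well model}

We now turn to the two probes used in \cite{franchini}, a source and a random perturbation at large $N$. The example to keep in mind is the double well
\begin{equation}
V(x)=\tfrac14x^4-\tfrac a2x^2,\qquad a>2 ,
\label{well}
\end{equation}
although neither result is restricted to it.

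\paragraph*{Response to a Source:} At fixed eigenvalues, a linear source gives the relative orientation of the two eigenbases the Itzykson--Zuber law \cite{iz}
\begin{equation}
\frac1Z\,\eu^{NJ\,\tr({\bf\Lambda}{\bf U}{\bf S}{\bf U}^\dagger)}\,\de{\bf U}.
\label{izlaw}
\end{equation}
The order parameter of \cite{franchini} is a combination of the averages $\E|U_{jl}|^2$. Any other observable is built from the averages $\E\,\pi({\bf U})$, and one might suspect that some higher representation responds more strongly. This does not happen.

\begin{theorem}\label{source}
Let ${\bf U}\in G$ have the law (\ref{izlaw}), with any real diagonal ${\bf\Lambda},{\bf S}$ and any real $J$. For every non-trivial irreducible unitary representation $\pi$, the norm $\|\E\,\pi({\bf U})\|$ is at most the second singular value of the matrix $(\E|U_{jl}|^2)$. Equality holds for the adjoint.
\end{theorem}

For $\beta=2$ this matrix is known in closed form \cite{morozov}.

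\paragraph*{Large $N$ Analysis:} Take $\beta=2$ and a polynomial $V$ of positive even degree with positive leading coefficient. We call the model {\it regular} if two conditions hold. First, its equilibrium measure $\mu$ is supported on finitely many disjoint closed intervals, with a continuous density that is positive inside them and vanishes like a square root at their ends. Second, the extreme eigenvalues converge in probability to the outer edges of the support. The double well (\ref{well}) is regular \cite{bleherits,dkmvz}. Define
\begin{equation}
\gamma=\inf_f\ \frac{1}{2\,\mathrm{Var}_\mu f}\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\mu(\de x)\,\mu(\de y),
\label{gamma}
\end{equation}
where $f$ is smooth, compactly supported and not constant on the support of $\mu$. This is the variational form of the equation of Marchesini and Onofri \cite{mo}, written for the density $\mu$.

\begin{theorem}\label{planar}
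Run (\ref{dbm}) in equilibrium for a regular Hermitian model, and fix $t>0$. Conditionally on the eigenvalue trajectory, let $\sigma_N(t)$ be the norm of the eigenvector flow $K$ on functions of zero mean. Then $\sigma_N(t)\to\eu^{-\gamma t}$ in probability as $N\to\infty$.
\end{theorem}

For the double well, the density is $|x|\sqrt{4-(x^2-a)^2}/2\pi$ on $a-2\le x^2\le a+2$, and its variance is $a$. Bounding $|x-y|$ by the diameter of the support, and testing with $f=x$ and $f=\mathrm{sign}\,x$ on the support, gives
\begin{equation}
\frac1{4(a+2)}\le\gamma\le\min\Big(\frac1{2a},\ \frac1{4(a-2)}\Big).
\end{equation}
The freezing proposed in \cite{franchini} therefore does not persist on times of order one. Each pair of eigenvectors from different wells mixes at a rate of order $1/N$, but each eigenvector has of order $N$ such partners. Theorem \ref{planar} gives the exact resulting rate, for the best of all observables. This rate is small when the wells are far apart, with $\gamma\sim1/(4a)$, and it stays between $1/16$ and $1/4$ in the limit $a\downarrow2$ in which the gap closes.

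\section{Discussion \& Conclusions}

We have shown that, in an invariant one-matrix model, the adjoint sector bounds all other non-singlet sectors. This holds for the eigenvector flow along any eigenvalue trajectory, for the energy levels, and for the response to a linear source. As a consequence, the ergodicity of the eigenvectors is decided by the eigenvalues through a single random walk. At finite $N$ this applies equally to the weakly confined models of \cite{canali}, since Theorem \ref{flow} makes no assumption on how the eigenvalues are spread.

Some ingredients of the proof have a history. Organizing a gap estimate by triples of sites is familiar from the Kac walk \cite{caputo}. Matrices satisfying (\ref{mono}) are known as Robinson matrices, and their Laplacians have monotone slowest modes \cite{abh}. Weighting by a forward and a backward solution follows the general relative entropy method \cite{mmp}, and the passage to Theorem \ref{qm} is a domination of semigroups in the spirit of \cite{hsu}. The new steps are the three-eigenvector inequality (\ref{c}), valid in every representation, and the monotonicity of (\ref{psi}).

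Several questions remain open. We have not treated constant rates that violate (\ref{mono}); an identity of gaps for all such rates would contain the theorem of \cite{clr}. Theorem \ref{planar} takes $N\to\infty$ at fixed time. It does not determine the limit of $E_\ad$ in a multi-cut model, to which metastable fillings of the wells may contribute. Finally, our argument relies on the ordering of the eigenvalues on a line, and it says nothing about several coupled matrices.

\appendix

\section{Methods}

\subsection{Methods: Two and three eigenvectors}

We first justify the claim on the Casimir. In terms of the highest weight $m$, and with the normalization $C_\ad=N$, the standard formulas are
\[
\tfrac12\sum_im_i(m_i+N-2i),\qquad
\tfrac12\sum_im_i^2+\tfrac12\sum_{i<j}(m_i-m_j),\qquad
\tfrac14\sum_im_i(m_i+2N+2-2i)
\]
for $\beta=1,2,4$ respectively. Assume that $R$ is non-trivial and $R_0\ne0$.
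\begin{itemize}
\item For $\beta=1$, non-trivial exterior powers have no $T$-fixed vector, so $m_1\ge2$. The minimum is attained only at $(2,0,\dots)$. The twist of the adjoint by the determinant has no $T$-fixed vector unless $N=2$, when it is the adjoint again.
\item For $\beta=2$ we have $\sum_im_i=0$, and the minimum is attained only at $(1,0,\dots,0,-1)$.
\item For $\beta=4$ the sum $\sum_im_i$ is even, and the minimum is attained only at $(1,1,0,\dots)$.
\end{itemize}
In each case the minimizer is the adjoint. From now on, Lie algebra elements act through the representation.

\begin{lemma}\label{local}
Let $v\in R_0$ and let $1,2,3$ stand for any distinct indices, in any order. Put $y^2=\langle v,\Delta_{13}v\rangle$ and $z^2=\langle v,\Delta_{23}v\rangle$, with $y,z\ge0$. Then, for all $0<r,s\le1$,
\begin{align}
\|\Delta_{12}v\|^2&\ge2\langle v,\Delta_{12}v\rangle,\label{a}\\
\langle\Delta_{12}v,(\Delta_{13}+\Delta_{23})v\rangle&\ge\langle v,\Delta_{12}v\rangle,\label{b}\\
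2\,\re\langle\Delta_{12}v,(r\Delta_{13}+s\Delta_{23})v\rangle&\ge r(2-r-s)\,y^2-\Big(1+\frac sr-2s\Big)z^2 .\label{c}
\end{align}
\end{lemma}

\noindent{\it Proof.} The orthogonal pairs of lines in $\mathbb F^2$ form the sphere $S^\beta$, on which each $X^q_{12}$ generates a geodesic of speed $2$. On $T$-fixed vectors, $\Delta_{12}$ is therefore $2/\beta$ times the positive Laplacian of the unit sphere. Its eigenvalues have the form $(2/\beta)\,\ell(\ell+\beta-1)$ with $\ell=0,1,\dots$, so they are $0$ or at least $2$. This proves (\ref{a}).

Let $\mathfrak m_{jl}$ be the real span of the $X^q_{jl}$, with these generators as an orthonormal basis, and let $\mathfrak m=\mathfrak m_{13}\oplus\mathfrak m_{23}$. Write $X_q=X^q_{12}$. An element of $\mathfrak m$ is determined by its entries $(\xi_{13},\xi_{23})$, and the commutator with $X_q$ sends them to $(q\,\xi_{23},-\bar q\,\xi_{13})$. Thus $\Omega_q=[X_q,\cdot\,]$ is an antisymmetric isometry of $\mathfrak m$ that exchanges the two summands. In particular, $X_q$ commutes with $\Delta_{13}+\Delta_{23}$.

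Next we use parity. The rotation by $180^\circ$ generated by $X_q$ is the diagonal matrix with $-1$ in the places $1,2$ and $+1$ elsewhere. It belongs to $T$, so it fixes $v$, and it anticommutes with every $\xi\in\mathfrak m$. Hence $\xi v$ lies in the eigenspaces of $X_q$ whose eigenvalues are odd multiples of $i$, and
\begin{equation}
\|X_q\,\xi v\|\ge\|\xi v\|\qquad(\xi\in\mathfrak m).
\label{parity}
\end{equation}
The same argument with the indices permuted shows that $\Delta_{13}$ and $\Delta_{23}$ each have expectation at least $\frac12\|X_qv\|^2$ in the vector $X_qv$. The left side of (\ref{b}) equals $(2\beta)^{-1}\sum_q\langle X_qv,(\Delta_{13}+\Delta_{23})X_qv\rangle$, so (\ref{b}) follows.

For (\ref{c}), define $\nabla:R\to R\otimes\mathfrak m$ by $\nabla w=(2\beta)^{-1/2}\sum_\xi\xi w\otimes\xi$, the sum running over the basis of $\mathfrak m$. Let $X_q$ act on the first factor and $\Omega_q$ on the second. They are commuting anti-Hermitian operators, and the antisymmetry of $\Omega_q$ gives
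\[
\nabla X_q=(X_q+\Omega_q)\nabla .
\]
Split $\nabla v=Y+Z$ according to the two summands of $\mathfrak m$, so that $\|Y\|=y$ and $\|Z\|=z$. Define $\tilde y,\tilde z\ge0$ and $\Gamma$ by
\[
\tilde y^2=\frac1\beta\sum_q\|X_qY\|^2,\qquad
\tilde z^2=\frac1\beta\sum_q\|X_qZ\|^2,\qquad
\Gamma=-\frac1\beta\sum_q\re\langle X_qY,\Omega_qZ\rangle .
\]
By (\ref{parity}), $\tilde y\ge y$ and $\tilde z\ge z$. Since $\langle X_qY,\Omega_qZ\rangle=\langle\Omega_qY,X_qZ\rangle$, the Cauchy--Schwarz inequality gives both $\Gamma\le\tilde yz$ and $\Gamma\le y\tilde z$. Moreover,
\[
2\,\re\langle\Delta_{13}v,\Delta_{12}v\rangle
=2\,\re\langle Y,\nabla\Delta_{12}v\rangle
=\frac1\beta\sum_q\re\big\langle(X_q+\Omega_q)Y,(X_q+\Omega_q)(Y+Z)\big\rangle .
\]
The operator $X_q$ preserves the two summands and $\Omega_q$ exchanges them. The last expression therefore equals $\tilde y^2+y^2-2\Gamma$. In the same way, $2\,\re\langle\Delta_{23}v,\Delta_{12}v\rangle=\tilde z^2+z^2-2\Gamma$. The left side of (\ref{c}) minus its right side is then
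\begin{equation}
r(\tilde y^2-y^2)+s(\tilde z^2-z^2)-(r+s)B,\qquad B=2\Gamma-ry^2-z^2/r .
\label{diff}
\end{equation}
If $B\le0$, this is non-negative. Suppose that $B>0$. The two bounds on $\Gamma$ give $2\Gamma\le r\tilde y^2+z^2/r$ and $2\Gamma\le ry^2+\tilde z^2/r$, that is,
\[
B\le r(\tilde y^2-y^2),\qquad rsB\le s(\tilde z^2-z^2).
\]
So (\ref{diff}) is at least $(1+rs-r-s)B=(1-r)(1-s)B\ge0$. \done

\subsection{Methods: The monotone quantity}

The equation $\dot f=-L_cf$ with monotone rates preserves strictly increasing vectors. Indeed, put $d_k=f_{k+1}-f_k$. The coefficient of $d_k$ in $\dot d_j$ is
\[
\sum_{l>k}(c_{j+1,l}-c_{jl})\quad\text{if }k>j,\qquad
\sum_{l\le k}(c_{jl}-c_{j+1,l})\quad\text{if }k<j .
\]
Both are non-negative by (\ref{mono}), so the $d_j$ remain positive.

\begin{lemma}\label{decay}
Let $v\in R_0$ and the strictly increasing vectors $f,g\in\mathbb R^N$ evolve by $\dot v=-\cL_cv$, $\dot f=-L_cf$ and $\dot g=L_cg$, with the same piecewise continuous monotone rates. Then the quantity $\Psi$ in (\ref{psi}) is non-increasing.
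\end{lemma}

\noindent{\it Proof.} Let $L_\epsilon$ be the Laplacian of a single pair $\epsilon$ with unit rate. Differentiation gives $-\dot\Psi=\sum_{\alpha,\epsilon}c_\epsilon\,Q(\alpha,\epsilon)$, where
\[
Q(\alpha,\epsilon)=\frac{g_\alpha}{f_\alpha}\left\{2\,\re\langle\Delta_\alpha v,\Delta_\epsilon v\rangle-\Big[\frac{(L_\epsilon f)_\alpha}{f_\alpha}+\frac{(L_\epsilon g)_\alpha}{g_\alpha}\Big]\langle v,\Delta_\alpha v\rangle\right\}.
\]
If $\alpha$ and $\epsilon$ are disjoint, the square bracket vanishes, and $\Delta_\alpha,\Delta_\epsilon$ are commuting non-negative operators. So $Q\ge0$. If $\alpha=\epsilon$, the square bracket equals $4$, and $Q\ge0$ by (\ref{a}).

In each remaining term, $\alpha\cup\epsilon$ is a triple of indices. Fix such a triple and call its elements $1<2<3$. For a pair $\epsilon$ in it, let $S_\epsilon$ be the sum of $Q(\alpha,\epsilon)$ over the other two pairs $\alpha$. The triple contributes
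\begin{equation}
(c_{12}-c_{13})\,S_{12}+(c_{23}-c_{13})\,S_{23}+c_{13}\,(S_{12}+S_{23}+S_{13}).
\label{triple}
\end{equation}
The three coefficients are non-negative by (\ref{mono}). We check that the three factors they multiply are non-negative too.

Within the triple, $\sum_{\epsilon\ne\alpha}(L_\epsilon f)_\alpha=f_\alpha$, and likewise for $g$. Hence
\[
S_{12}+S_{23}+S_{13}=2\sum_\alpha\frac{g_\alpha}{f_\alpha}\Big\{\Big\langle\Delta_\alpha v,\sum_{\epsilon\ne\alpha}\Delta_\epsilon v\Big\rangle-\langle v,\Delta_\alpha v\rangle\Big\}\ge0
\]
by (\ref{b}).

For $S_{12}$, note that $(L_{12}f)_{13}=f_{12}$ and $(L_{12}f)_{23}=-f_{12}$. Put $r=f_{23}/f_{13}$ and $s=g_{23}/g_{13}$, which lie in $(0,1)$. The square bracket is $2-r-s$ for $\alpha=(13)$ and $2-1/r-1/s$ for $\alpha=(23)$. Also $g_{23}/f_{23}=(s/r)\,g_{13}/f_{13}$. It follows that $(rf_{13}/g_{13})\,S_{12}$ is exactly the left side of (\ref{c}) minus its right side. So $S_{12}\ge0$. Exchanging the roles of $1$ and $3$, with $r=f_{12}/f_{13}$ and $s=g_{12}/g_{13}$, gives $S_{23}\ge0$. \done

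\medskip
Let $h\in\mathbb R^N$ have the entries $h_j=j-(N+1)/2$.

\begin{lemma}\label{linear}
For piecewise continuous monotone rates, and in every non-trivial sector,
\begin{equation}
\|K_R\|\le N\,\langle h,Ph\rangle\,\exp\Big[-(C_R-N)\int_0^tc_{1N}(s)\,\de s\Big].
\label{lin}
\end{equation}
\end{lemma}

\noindent{\it Proof.} The operators $K_R$ and $P$ are the solution maps over $[0,t]$ of $\dot v=-\cL_cv$ and $\dot f=-L_cf$, with the rates read in reverse order of time. Subtracting $c_{1N}(s)$ from all rates preserves (\ref{mono}). It multiplies $K_R$ by $\exp(C_R\int c_{1N})$ and $\langle h,Ph\rangle$ by $\exp(N\int c_{1N})$. It is therefore enough to prove (\ref{lin}) without the exponential.

Take unit vectors $v(0),w\in R_0$, and choose $f(0)=h$ and $g(t)=h$. Then $f(t)=Ph$ and $g(0)=P^{\mathsf T}h$. Both $f$ and $g$ are strictly increasing at all times, because $g$ solves the heat equation backwards in time. We use two simple facts. Any unit vector of $R_0$ has $\langle\Delta_\alpha\rangle\le C_R\le C_Rh_\alpha^2$. Vectors of zero sum satisfy $\sum_\alpha f_\alpha g_\alpha=N\langle f,g\rangle$. With Lemma \ref{decay}, these give
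\[
\Psi(t)\le\Psi(0)\le C_R\sum_\alpha g_\alpha(0)\,h_\alpha=C_RN\langle h,Ph\rangle
\]
and
\[
\sum_\alpha\frac{f_\alpha(t)}{g_\alpha(t)}\,\langle w,\Delta_\alpha w\rangle\le C_R\sum_\alpha f_\alpha(t)\,h_\alpha=C_RN\langle h,Ph\rangle .
\]
Now $C_R\langle w,v(t)\rangle=\sum_\alpha\langle w,\Delta_\alpha v(t)\rangle$. By the Cauchy--Schwarz inequality, its modulus is at most the geometric mean of the left sides of the last two displays. Thus $|\langle w,K_Rv(0)\rangle|\le N\langle h,Ph\rangle$. \done

\subsection{Methods: Averages over trajectories}

The bound (\ref{lin}) is linear in $P$, so it can be averaged. Its constant is then removed by taking powers.

\begin{lemma}\label{mix}
For a random trajectory of piecewise continuous monotone rates, $\|\E K_R\|\le\sigma(\E P)$ in every non-trivial sector.
\end{lemma}

\noindent{\it Proof.} Put $\bar K=\E K_R$ and $\bar P=\E P$. Reversing a trajectory in time replaces $K_R$ and $P$ by their adjoints. Concatenate $2n$ independent trajectories, reversing every other one. The averaged propagators are $(\bar K^\dagger\bar K)^n$ and $(\bar P^{\mathsf T}\bar P)^n$. By Lemma \ref{linear},
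\[
\|\bar K\|^{2n}=\|(\bar K^\dagger\bar K)^n\|\le N\big\langle h,(\bar P^{\mathsf T}\bar P)^nh\big\rangle\le N\|h\|^2\,\sigma(\bar P)^{2n}.
\]
Take the $2n$-th root and let $n\to\infty$. \done

\medskip
\noindent{\it Proof of Theorem \ref{flow}.} Apply Lemma \ref{mix} to the deterministic rates $c_{jl}-c_{1N}$, and restore the two scalar factors as in Lemma \ref{linear}. This gives (\ref{main}). The other statements follow from the Peter--Weyl decomposition, from $\|K_\ad\|=\sigma(P)$, and from $C_R>N$ in the other non-trivial sectors. \done

\medskip
For constant monotone rates, $\eu^{-L_c}$ acts on the differences $d_k$ by a matrix with non-negative entries. By the Perron--Frobenius theorem, the gap of $L_c$ therefore has a non-decreasing eigenvector of zero sum. We use this twice below.

\medskip
\noindent{\it Proof of Corollary \ref{orbit}.} The first statement is Theorem \ref{flow} for constant rates. For the second, Stieltjes' relations for the Hermite zeros say that $\sum_{l\ne j}\beta/(\lambda_j-\lambda_l)=\nu\lambda_j$ for some $\nu$, which is the equation $L_c\lambda=\nu\lambda$. Multiplying by $\lambda_j$ and summing gives $\nu=\beta N(N-1)/2$. The increasing vector $\lambda$ is not orthogonal to any non-zero non-decreasing vector of zero sum. Hence $\nu$ is the gap. The coordinate functions $\tr({\bf S}{\bf M})$ are eigenfunctions whose eigenvalue $\nu$ equals the dimension, and this is Takahashi's criterion for minimality in the unit sphere \cite{takahashi}. \done

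\medskip
\noindent{\it Proof of Theorem \ref{qm}.} The sector $R$ is spanned by the components of the equivariant functions $\psi({\bf U}{\bf\Lambda}{\bf U}^\dagger)=\pi({\bf U})\,v(\lambda)$, with $v(\lambda)\in R_0$. Use the Feynman--Kac formula for the motion (\ref{dbm}) with $V=0$, and condition on the eigenvalue trajectory. Since $W$ depends only on the eigenvalues,
\begin{equation}
\langle\psi,\eu^{-tH}\psi\rangle=\int\de{\bf M}\ \E_{\bf M}\Big[\eu^{-\int_0^tW}\,\big\langle v(\lambda(0)),K_R\,v(\lambda(t))\big\rangle\Big].
\label{fk}
\end{equation}
Let $\kappa({\bf M})=\min(c_{1N},1)$, with $c_{1N}$ given by (\ref{rates}). This function is bounded, continuous, positive and invariant. Define a square-integrable adjoint function by
\[
\Phi({\bf M})=\|v(\lambda)\|\ {\bf U}\,\mathrm{diag}(h)\,{\bf U}^\dagger .
\]
Insert (\ref{lin}) into (\ref{fk}), use $c_{1N}\ge\kappa$, and recognize the result as the same formula (\ref{fk}) for $\Phi$. This gives
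\[
\langle\psi,\eu^{-tH}\psi\rangle\le N\,\langle\Phi,\eu^{-tH'}\Phi\rangle\le N\|\Phi\|^2\,\eu^{-tE'_\ad},\qquad H'=H+(C_R-N)\kappa ,
\]
where $E'_\ad$ is the bottom of $H'$ in the adjoint sector. Letting $t\to\infty$ shows that the spectral measure of $\psi$ is supported in $[E'_\ad,\infty)$. Hence $E_R\ge E'_\ad\ge E_\ad$.

If $W\to+\infty$, the spectrum is discrete, so $E'_\ad$ is attained by a normalized state. In that state $\langle H\rangle\ge E_\ad$ and $\langle\kappa\rangle>0$. Thus $E'_\ad>E_\ad$ whenever $C_R>N$. \done

\medskip
\noindent{\it Proof of Theorem \ref{source}.} Absorb $J$ into ${\bf S}$. Permuting the diagonal entries of ${\bf\Lambda}$ or ${\bf S}$ changes neither of the two quantities compared, so we may take both in increasing order. By continuity, it suffices to treat ${\bf\Lambda}$ with simple spectrum and almost every ${\bf S}$.

Start (\ref{dbm}) at ${\bf\Lambda}$ with $V=0$. At time $1$, the density of ${\bf M}$ is proportional to $\exp[-\frac N2\tr({\bf M}-{\bf\Lambda})^2]$. Given that the final eigenvalues are those of ${\bf S}$, the final eigenbasis thus has the law (\ref{izlaw}) with $J=1$. This law is invariant under $T$ on both sides, so $\E\,\pi({\bf U})$ maps $R_0$ to itself and vanishes on its orthogonal complement. On $R_0$ it is the average of $K_R$ over the eigenvalue trajectories with the given endpoint. The corresponding average of $P$ is $(\E|U_{jl}|^2)$. Lemma \ref{mix} completes the proof. \done

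\subsection{Methods: The large $N$ limit}

Take $\beta=2$, and let $\gamma_N(\lambda)$ be the gap of $L_c$ for the rates (\ref{rates}).

\begin{lemma}\label{liminf}
Let $\mu$ be the equilibrium measure of a regular model. If the empirical measure of $\lambda$ converges to $\mu$, and $\lambda_1,\lambda_N$ converge to the outer edges of its support, then $\liminf\gamma_N(\lambda)\ge\gamma$.
\end{lemma}

\noindent{\it Proof.} Pass to a subsequence on which $\gamma_N$ tends to its lower limit, which we may assume finite. Let $f$ be a non-decreasing eigenvector for the gap, with zero sum and $\sum_jf_j^2=N$. Then
\[
\gamma_N=\frac1{N^2}\sum_{j<l}\frac{(f_l-f_j)^2}{(\lambda_l-\lambda_j)^2}.
\]
For small $\varepsilon$ and $k=\lceil\varepsilon N\rceil$, monotonicity gives $|f_k|\le\varepsilon^{-1/2}$ for large $N$, and
\[
\gamma_N\ge\Big[\frac1N\sum_{j\le k}(f_k-f_j)^2\Big]\Big[\frac1N\sum_{l>k}\frac1{(\lambda_l-\lambda_1)^2}\Big].
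\]
At a square-root edge $x_-$, the integral $\int\mu(\de x)/(x-x_-)^2$ diverges. So the limit of the second factor becomes arbitrarily large as $\varepsilon\to0$, and the first factor becomes arbitrarily small. The same holds at the upper edge. Regarding $f$ as a step function of $j/N$, we conclude that its square is uniformly integrable.

By Helly's theorem, a subsequence converges almost everywhere, and hence in $L^2$. Through the quantile function of $\mu$, its limit defines a non-decreasing function $f$ on the support, with $\mathrm{Var}_\mu f=1$. By Fatou's lemma, the quotient in (\ref{gamma}) for this $f$ is at most $\lim\gamma_N$.

It remains to make $f$ smooth. Delete its increments in small neighborhoods of the band edges, keeping its jumps across the gaps. This does not increase any difference $|f(x)-f(y)|$, and the variance converges to $1$ as the neighborhoods shrink. The new function is bounded and is constant near each edge. It belongs to $H^{1/2}$ on each band, because the density is bounded below away from the edges. Since the density is also bounded above, mollification converges in both the numerator and the denominator of (\ref{gamma}). Hence $\gamma\le\lim\gamma_N$. \done

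\medskip
\noindent{\it Proof of Theorem \ref{planar}.} By Theorem \ref{flow}, $\sigma_N(t)=\sigma(P)$. The heat equation of the single walker gives
\[
\sigma(P)\le\exp\Big[-\int_0^t\gamma_N(\lambda(s))\,\de s\Big].
\]
In equilibrium the empirical measure converges to $\mu$ in probability \cite{dkmvz}. By regularity, Lemma \ref{liminf} and stationarity, $\E\int_0^t(\gamma-\gamma_N)_+\,\de s\to0$. Hence $(\sigma_N(t)-\eu^{-\gamma t})_+\to0$ in probability.

For the opposite bound, take a test function $f$ as in (\ref{gamma}), with quotient $\gamma_f$. Let $\Phi({\bf M})$ be the traceless part of $f({\bf M})$. The quantity $N^{-1}\tr\Phi^2$ is bounded and converges in probability to $\mathrm{Var}_\mu f$. In the eigenbasis, the derivative of ${\bf M}\mapsto f({\bf M})$ multiplies the entry $(j,l)$ by the divided difference $f[\lambda_j,\lambda_l]$. The Dirichlet form of $\Phi$ for the dynamics (\ref{dbm}) is thus at most
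\[
\frac1{2N}\,\E\sum_{j,l}f[\lambda_j,\lambda_l]^2=N\big(\gamma_f\,\mathrm{Var}_\mu f+o(1)\big).
\]
The dynamics is reversible. Jensen's inequality, applied to the spectral measure of $\Phi$, therefore gives
\[
N^{-1}\,\E\,\tr\big[\Phi({\bf M}_0)\Phi({\bf M}_t)\big]\ge\eu^{-\gamma_ft}\,\mathrm{Var}_\mu f-o(1).
\]
Conditioning on the eigenvalues bounds the left side by
\[
N^{-1}\,\E\Big[\sigma(P)\sqrt{\tr\Phi({\bf M}_0)^2\ \tr\Phi({\bf M}_t)^2}\Big]=\E\,\sigma_N(t)\ \mathrm{Var}_\mu f+o(1).
\]
Optimizing over $f$ gives $\liminf\E\,\sigma_N(t)\ge\eu^{-\gamma t}$. Since $0\le\sigma_N\le1$, this and the upper bound imply convergence in probability. \done

\end{document}
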